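# Sharp Adaptation over Convex Classes of Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Kullback–Leibler loss, every countable collection of infinite-dimensional convex density classes with finite minimax risks admits one estimator that attains the minimax risk of each class up to a factor $1+o(1)$. No condition on smoothness, metric entropy, rates or bounds on the densities is needed. The result rests on two properties of the minimax risk $R_n$ of a convex class. The sequence $(n+1)R_n$ is nondecreasing up to an absolute constant, and $R_N/R_n\to1$ as $N/n\to1$, uniformly over convex classes with finite nonzero risk. Nonconvex classes may be added if their likelihood ratios are bounded and their rates are regular in the sense of Yang (2000). Regularity alone, which suffices for rate adaptation, does not suffice for sharp adaptation.

*Key words and phrases.* Density estimation, sharp minimax adaptation, convex classes, Kullback–Leibler risk, combining strategies.

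## 1. Introduction

Yang (2000) showed that adaptation in rate requires very little structure. Under Kullback–Leibler (K-L) loss, one estimator attains the minimax rates of countably many density classes, provided that each rate is a regular nonparametric one. His construction builds on Barron (1987), and a closely related one is due to Catoni (1997). The resulting estimator may lose a constant factor on each class. We ask when this loss can be avoided, so that not knowing the class costs nothing to first order. This property is called *sharp adaptation*.

Sharp adaptation has been established for particular families of classes. Efroimovich and Pinsker (1984) and Efroimovich (1985) obtained it for ellipsoids under squared $L_2$ loss; see also Golubev (1992) and Rigollet (2006). In Gaussian models, Zhang (2005) treats Besov balls, and Yano and Komaki (2017) treat Sobolev ellipsoids under K-L loss. Closest to our approach is Rigollet and Tsybakov (2007), in the aggregation framework of Nemirovski (2000). They combine kernel estimators on a vanishing fraction of the sample and obtain sharp $L_2$ adaptation over Sobolev classes. These arguments use an asymptotic formula for the minimax risk or for the risks of the candidates.

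For general convex classes, the known results concern orders of magnitude. Yang and Barron (1999) and Shrotriya and Neykov (2022) determine rates under boundedness conditions. Without such conditions, the K-L rate for mixtures of finitely many arbitrary densities was obtained only recently, by Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026).

We prove that sharp adaptation under K-L loss is possible over any countable collection of infinite-dimensional convex classes with finite minimax risks. The sample space is arbitrary, and the densities may vanish or be unbounded. Neither the minimax constant nor the rate has to be identified. To our knowledge, no sharp adaptation theorem of this generality was previously available.

The main difficulty concerns a single class. Setting aside $m$ observations to compare estimators replaces the minimax risk $R_n$ by $R_{n-m}$. We must therefore rule out abrupt drops of a sequence for which we have no formula.

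For a norm loss on a convex class, this can be done by diluting the unknown density with a fixed member of the class, the device used for $L_2$ loss by Yang and Barron (1999) and Yang (2000). Dilution multiplies a norm by a known factor. Under K-L loss it can erase the loss incurred where the densities are small. We instead dilute with a draw from the posterior distribution at an earlier sample size, and show that some choice of that sample size preserves almost all of the loss.

### 1.1. Notation and conditions

The observations $X^n=(X_1,\dots,X_n)$ are i.i.d. with density $f$ relative to a $\sigma$-finite measure $\mu$ on $\mathcal X$. Write
$$D(f\|g)=\int f\log(f/g)\,d\mu,\qquad h^2(f,g)=\int(\sqrt f-\sqrt g)^2\,d\mu ,$$
and recall that $h^2\le D$. A *strategy* $\delta$ provides a density estimator $\hat f_{\delta,n}$ for each $n\ge0$. Its risk is $R(f;n;\delta)=E_fD(f\|\hat f_{\delta,n})$. The minimax risk of a nonempty class $\mathcal F$,
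$$R_n(\mathcal F)=\inf_\delta\sup_{f\in\mathcal F}R(f;n;\delta),$$
is nonincreasing in $n$. We write $R_n$ when the class is clear. If $0<R_n<\infty$ for all $n$, put
$$\rho(\delta;\mathcal F)=\limsup_{n\to\infty}\frac{\sup_{f\in\mathcal F}R(f;n;\delta)}{R_n(\mathcal F)} .$$
The strategy is *sharp* on $\mathcal F$ if $\rho(\delta;\mathcal F)=1$. Following Yang (2000), we call the rate of $\mathcal F$ *regular* if the risks are finite and $\sum_{i=0}^nR_i\le C(n+1)R_n$ for some $C$ and all $n$.

We consider two kinds of classes.

**(C)** $\mathcal F$ is convex, its linear span is infinite-dimensional, and $R_0(\mathcal F)<\infty$.

**(B)** $\mathcal F$ has at least two members, its rate is regular, and for some $A<\infty$ we have $f\le Ag$ for all $f,g\in\mathcal F$.

The finiteness requirement in (C) excludes nothing of interest. By Theorem 2 below, a convex class with $R_0=\infty$ has $R_n=\infty$ for every $n$. Under (B), and for every convex class with at least two members, $R_n>0$ because the class contains two distinct equivalent distributions.

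Section 2 concerns strategies and the dependence of the minimax risk on $n$. Section 3 gives the consequences for collections of classes, and their limits. Section 4 contains examples, and Section 5 treats some uncountable collections. The proofs are in Section 6.

## 2. Sharp adaptation with respect to strategies

### 2.1. The combined strategy

Let $g_j$ be densities, and let $\pi_j$ be positive weights summing to one. Given $v\ge0$ observations $Y_1,\dots,Y_v$ from $f$, the progressive mixture is
$$\hat g(x)=\frac1{v+1}\sum_{i=0}^v\frac{\sum_j\pi_jg_j(Y_1)\cdots g_j(Y_i)\,g_j(x)}{\sum_j\pi_jg_j(Y_1)\cdots g_j(Y_i)},$$
with any undefined term replaced by a fixed density. Theorem 1 of Yang (2000), applied to constant strategies, states that
$$E_fD(f\|\hat g)\le\inf_j\Big\{D(f\|g_j)+\frac{\log(1/\pi_j)}{v+1}\Big\}.\tag{1}$$

Different classes need hold-out samples of different sizes, so we apply (1) repeatedly. Let strategies $\delta_j$ and weights $\pi_j$ be given, and fix $n$. Put $n_s=n+2-2^{s+1}$ for $s\ge0$, and $n_{-1}=n$. Let $S$ be the largest index with $n_S\ge0$, and put $\alpha_s=4^{s-S}/2$.

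Start with any fixed density $q_{S+1}$. For $s=S,\dots,0$, use the observations with indices in $(n_s,n_{s-1}]$ to form the progressive mixture $q_s$ of

- $q_{s+1}$, with weight $1-\alpha_s$, and
- the estimates $\hat f_{\delta_j,n_s}$, with weights $\alpha_s\pi_j$.

The combined strategy $\delta^*$ outputs $q_0$.

**Lemma 1.** *For every density $f$, every $j$ and all integers $0\le m\le n$,*
$$R(f;n;\delta^*)\le\max_{n-m\le t\le n}R(f;t;\delta_j)+\frac4{m+2}\Big(\log\frac1{\pi_j}+2\log\frac{n+2}{m+2}+4\Big).\tag{2}$$

**Theorem 1.** *For any countable list of strategies, and every class $\mathcal F$ satisfying (C) or (B),*
$$\rho(\delta^*;\mathcal F)\le\inf_j\rho(\delta_j;\mathcal F).$$

The construction of $\delta^*$ makes no reference to $\mathcal F$. On all these classes at once, it inherits the best asymptotic minimax efficiency in the list.

### 2.2. Dependence of the minimax risk on the sample size

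The following is the main ingredient.

**Theorem 2.** *There is an absolute constant $C$ such that every convex class of densities has the following properties.*

1. *For all $0\le n\le N$,*
$$(n+1)R_n\le320\,(N+1)R_N.\tag{3}$$
2. *For $0<\varepsilon\le1$ and $n\le N\le(1+e^{-C/\varepsilon^4})n$,*
$$R_N\le R_n\le(1+\varepsilon)R_N.\tag{4}$$

**Remarks.** (i) By (3), the minimax risk of a convex class cannot fall faster than the parametric rate over any range of sample sizes, apart from an absolute factor. In particular,
$$\frac1{n+1}\sum_{i=0}^nR_i\le320\{1+\log(n+1)\}R_n .$$
Thus a convex class with finite risk misses Yang's regularity condition by at most a logarithm.

(ii) The modulus in (4) depends on neither the class nor the sample space. We do not claim that it is optimal.

For nonconvex classes we have continuity over a shorter range, which is still long enough for (2).

**Proposition 1.** *Suppose that (B) holds, and put $m=\lceil(\log n)^2/R_n\rceil$. Then $m=o(n)$ and $R_{n-m}/R_n\to1$.*

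## 3. Sharp adaptation with respect to classes

**Theorem 3.**

1. *For any countable collection of classes, each satisfying (C) or (B), there is one strategy that is sharp on all of them.*
2. *Consider a countable collection of convex classes, each with at least two members and finite minimax risk. A strategy that is sharp on the whole collection exists if and only if there is one that is sharp on all its finite-dimensional members.*

In particular, a single finite-dimensional member never prevents sharp adaptation. For convex classes there is also a finite-sample bound.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For any convex classes $\mathcal F_j$ and positive weights $\pi_j$ summing to one, some strategy $\delta^*$ satisfies*
$$\sup_{f\in\mathcal F_j}R(f;n;\delta^*)\le(1+\varepsilon)R_n(\mathcal F_j)+e^{C/\varepsilon^4}\,\frac{\log(e/\pi_j)}{n+1}\tag{5}$$
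*simultaneously for all $j$, all $n\ge0$ and all $0<\varepsilon\le1$.*

Since $C$ is absolute, the classes and the sample space may change with $n$. For example, a union of $M_n$ convex classes has minimax risk $(1+o(1))\max_jR_n(\mathcal F_j)$ whenever $\log(eM_n)=o(n\max_jR_n(\mathcal F_j))$.

**Remark.** Finite-dimensional classes can prevent sharp adaptation, by a standard argument. Let $r_j$ be the Rademacher functions on $[0,1]$, and let $\mathcal F_j=\{1+\theta r_j:|\theta|\le1/2\}$. The clipped sample mean of $r_j$ gives $R_n(\mathcal F_j)\le2/n$. Now fix $M\ge4$ and take $\theta^2=(\log M)/(4n)$ with $n$ large. The densities $1+\theta r_j$, $j\le M$, have divergence at most $\theta^2$ from the uniform density and are $\theta^2/3$ apart in $h^2$. Fano's inequality gives $R_n(\bigcup_{j\le M}\mathcal F_j)\ge c(\log M)/n$ with $c>0$ absolute. For large $M$, no strategy is sharp on all $M$ segments.

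The next result shows that the hypothesis of Yang's rate theorem does not suffice for sharp adaptation, even for two classes.

**Theorem 5.** *For every $c<2$ there are two classes $\mathcal F_1,\mathcal F_2$ of densities on $[0,1]$, all bounded by $2$, such that $R_n(\mathcal F_j)\asymp n^{-1/2}$ for $j=1,2$, and every strategy satisfies*
$$\max\{\rho(\delta;\mathcal F_1),\rho(\delta;\mathcal F_2)\}\ge c .$$

Hence convexity cannot be removed from (C), and the bound on likelihood ratios in (B) cannot be replaced by an upper bound on the densities.

## 4. Examples

On $[0,1]^d$, the following classes satisfy (C).

*Smoothness and interaction order.* Take the densities in a ball of the Besov space $B^\alpha_{q,\sigma}$, with $1\le q,\sigma\le\infty$, $\alpha>d/q$ and radius larger than the norm of the constant $1$. One may also require the density to be a sum of functions of at most $r\ge1$ coordinates. No positive lower bound on the densities is imposed.

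*Shape constraints.* Take the densities bounded by $L>1$ that are nonincreasing in each coordinate, or those that are convex.

*Mixtures.* Take all mixtures of a uniformly bounded family of densities with infinite-dimensional span, such as truncated normal densities with a fixed scale and centers in the cube. Rates arbitrarily close to the parametric one are allowed under (C).

Condition (B) covers, for instance, the densities whose logarithm lies in a Hölder ball of smoothness $\alpha$. Their rate is $n^{-2\alpha/(2\alpha+d)}$ [Yang and Barron (1999)].

Choose countably many of these classes, for example those with rational parameters, and a sharp strategy for each. Add the histogram of Barron, Györfi and van der Meulen (1992), whose K-L risk tends to zero whenever $\int f\log f<\infty$. By Theorem 1, the combined strategy is sharp on every chosen class. By (2) with $m=\lfloor n/2\rfloor$, it is also consistent at every density of finite entropy.

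These are existence statements. The combination step is explicit, but we do not address the computation of a sharp strategy for an individual class.

## 5. An extension to uncountable collections

A *chain* is a collection of classes that is totally ordered by inclusion.

**Proposition 2.** *If a collection of classes satisfying (C) is a countable union of chains, then one strategy is sharp on all its members.*

No continuity along a chain is required. Thus the Besov radii and the bounds $L$ in Section 4 may range over all admissible real values.

A local version follows. Suppose that $\mathcal F$ satisfies (C) and has a countable $L_1$-dense subset $\{g_i\}$. Put $\mathcal F(g,r)=\{f\in\mathcal F:\|f-g\|_1\le r\}$. For each $i$, the classes $\mathcal F(g_i,r)$, $r>0$, satisfy (C) and form a chain. For any $g\in\mathcal F$ and $0<r<r'$, one of these classes lies between $\mathcal F(g,r)$ and $\mathcal F(g,r')$. Hence a single strategy satisfies
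$$\sup_{f\in\mathcal F(g,r)}R(f;n;\delta)\le(1+o(1))R_n(\mathcal F(g,r'))$$
for every such $g$, $r$ and $r'$.

## 6. Proofs

### 6.1. Three lemmas

For $a,b\ge0$, let $\ell(a,b)=a\log(a/b)-a+b$, with the usual conventions at zero. This function is nonnegative, jointly convex, lower semicontinuous and homogeneous of degree one. For densities, $D(f\|g)=\int\ell(f,g)\,d\mu$.

All priors below have finite support. Under a prior $\Pi$, we write $f$ for the random density, and $X_1,X_2,\dots$ are conditionally i.i.d. from $f$. The posterior mean $f_t=E(f\mid X^t)$ is the Bayes estimator, with Bayes risk $B_t=B_t(\Pi)=ED(f\|f_t)$.

The first lemma is a minimax theorem of a familiar type; compare Haussler (1997). We include a proof because the class is arbitrary.

**Lemma 2.** *For any nonempty class, $R_n(\mathcal F)=\sup_\Pi B_n(\Pi)$. In particular, $R_n(\mathcal F)$ is the supremum of the minimax risks of the finite subsets of $\mathcal F$.*

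*Proof.* Clearly $B_n(\Pi)\le R_n$. Suppose that $\sup_\Pi B_n(\Pi)<r<\infty$.

Let $\mathcal S\subset\mathcal F$ be finite. The vectors in $\mathbb R^{\mathcal S}$ that dominate the risk vector of some estimator form a nonempty convex set. Suppose that it misses $(-\infty,r)^{\mathcal S}$. Separation then gives a prior on $\mathcal S$ under which every estimator with finite risks on $\mathcal S$ has Bayes risk at least $r$. But the estimator $(1-t)f_n+t|\mathcal S|^{-1}\sum_{g\in\mathcal S}g$ has finite risks, and its Bayes risk is at most $B_n-\log(1-t)<r$ for small $t$. Hence some estimator has risk below $r$ throughout $\mathcal S$.

Let $\nu$ be a probability measure equivalent to $\mu$. The nonnegative functions in the unit ball of $L_2(\mu\otimes\nu^n)$ form a weakly compact set, which contains the square root of every estimator. On this set define, for $g\in\mathcal F$,
$$\Phi_g(s)=E_g\int\ell\big(g(x),s(x;X^n)^2\big)\,d\mu(x).$$
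The functional $\Phi_g$ is convex because $s\mapsto\ell(a,s^2)$ is convex. It is norm lower semicontinuous by Fatou's lemma. The sets $\{\Phi_g\le r\}$ are therefore weakly closed. They have the finite intersection property, so they share a point $s$.

For a density $q$ and $z>0$,
$$\int\ell(g,zq)\,d\mu=D(g\|q)+z-1-\log z\ge D(g\|q).$$
The total mass of $s^2$ is finite and positive almost surely under every $g\in\mathcal F$. Normalizing $s^2$ thus gives an estimator with maximal risk at most $r$. ∎

Next fix a prior and a sample size $n$. For $x\in\mathcal X$ and $u>0$, put
$$w(x,u)=\frac{E[(u-f(x))_+\mid X^n]-(u-f_n(x))_+}{u}.$$
Then
$$0\le w(x,u)\le P(f(x)<u\mid X^n)\le1.\tag{6}$$
On the product of the underlying probability space with $\mathcal X\times(0,\infty)$, define the measure
$$dQ=w\,dP\,d\mu\,du .$$
It records the locations $x$ and the heights $u$ at which the Bayes risk is incurred. Formula (7) below is a form of the mixture representation of Bregman losses [see Ehm, Gneiting, Jordan and Krüger (2016)].

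**Lemma 3.** *Let $c$ be a nonnegative random function on $\mathcal X$ that is conditionally independent of $f$ given $X^n$. For $t\le n$,*
$$E\int\ell(f+c,f_t+c)\,d\mu\ge\int\frac u{u+c(x)}\,dQ,\tag{7}$$
*with equality for $t=n$. In particular, $Q$ has total mass $B_n$. For $a\ge4$,*
$$Q\{c(x)\ge au\}\le\frac1aE\int c\,\mathbf 1\{f\le c/4\}\,d\mu\le\frac4aE\int(\sqrt f-\sqrt c)^2\,d\mu.\tag{8}$$

*Proof.* Fix $x$ and condition on $(X^n,c)$. The conditional mean of $f$ is $f_n$. So the conditional mean of $\ell(f+c,f_t+c)$ exceeds that of $\ell(f+c,f_n+c)$ by $\ell(f_n+c,f_t+c)\ge0$.

The conditional mean of $\ell(f+c,f_n+c)$ equals that of $\phi(f)-\phi(f_n)$, where $\phi(y)=(y+c)\log(y+c)$. Let $M$ exceed all possible values of $f(x)$. For $0\le y\le M$,
$$\phi(y)=\phi(M)+\phi'(M)(y-M)+\int_0^M\frac{(u-y)_+}{u+c}\,du .$$
The affine terms cancel, and $w=0$ for $u>M$. This proves (7).

By (6), the left side of (8) is at most $E\iint\mathbf 1\{f<u\le c/a\}\,du\,d\mu$. Integration in $u$ gives the first inequality. The second holds because $f\le c/4$ implies $\sqrt c-\sqrt f\ge\sqrt c/2$. ∎

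**Lemma 4.** *If a convex class contains $d+1$ affinely independent densities, then $\liminf nR_n\ge c_0d$, where $c_0>0$ is absolute. In particular, (C) implies $nR_n\to\infty$.*

*Proof.* Let $g$ be the average of these densities $g_0,\dots,g_d$. The bounded functions $g_i/g-1$ span a $d$-dimensional subspace of $L_2(g\,d\mu)$. Let $\psi_1,\dots,\psi_d$ be an orthonormal basis of it. Put
$$g_\sigma=g\Big(1+\theta\sum_{i=1}^d\sigma_i\psi_i\Big),\qquad\sigma\in\{-1,1\}^d,\quad\theta=\frac1{4\sqrt n}.$$
For large $n$, these densities belong to the class and lie between $g/2$ and $2g$. With $H$ denoting Hamming distance,
$$\tfrac12\theta^2H(\sigma,\sigma')\le h^2(g_\sigma,g_{\sigma'})\le2\theta^2H(\sigma,\sigma').$$
The sample laws of neighboring vertices are thus within $8^{-1/2}$ in total variation. By Assouad's lemma [Tsybakov (2009), Theorem 2.12], every estimator of $\sigma$ has maximal expected Hamming loss at least $d(1-8^{-1/2})/2$. Apply this to the vertex nearest in $h$ to a given density estimator, and use $h^2\le D$. ∎

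### 6.2. Proof of Theorem 2

By Lemma 2 it suffices to treat the convex hull of a finite set $\mathcal S$. All risks are then at most $\log|\mathcal S|$.

**Proof of (3).** Fix $N$. It suffices to consider an $n\le N$ that maximizes $(n+1)R_n$. Put
$$m=\lfloor n/2\rfloor,\qquad k=\Big\lceil\frac{4(N+1)}{n+1}\Big\rceil .$$
By the choice of $n$, we have $R_m\le2R_n$.

Take any prior, and draw $Z=X^m$ from its marginal law. Given $Z$, draw $f^1,\dots,f^k$ independently from the posterior. By convexity, $g=k^{-1}\sum_if^i$ is a random member of the class. Generate $N$ observations from $g$ by choosing independent uniform labels in $\{1,\dots,k\}$ and sampling from the density with the chosen label. Let $N_i$ be the number of labels equal to $i$.

Let $\mathcal G$ be generated by $Z$, the labels and these observations, and put $\bar f^i=E(f^i\mid\mathcal G)$. Revealing $Z$ and the labels can only decrease the Bayes risk for $g$. Hence
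$$R_N\ge\frac1kE\int\ell\Big(\sum_if^i,\sum_i\bar f^i\Big)d\mu .$$

Given $\mathcal G$, the $f^i$ are independent. So $T_i=\sum_{l\le i}f^l+\sum_{l>i}\bar f^l$ is a martingale in $i$ at each $x$. It follows that
$$E\ell(T_k,T_0)=\sum_{i=1}^kE\ell(T_i,T_{i-1}),$$
since both sides equal $E(T_k\log T_k-T_0\log T_0)$.

Write $T_i=f^i+c_i$ and $T_{i-1}=\bar f^i+c_i$. Given $Z$ and the labels, the pairs $(f^l,\bar f^l)$ are independent, and both components have mean $f_m$. Thus $c_i$ is conditionally independent of $(f^i,\bar f^i)$ and has conditional mean $(k-1)f_m$. Jensen's inequality gives
$$R_N\ge\frac1k\sum_{i=1}^kE\int\ell\big(f^i+(k-1)f_m,\ \bar f^i+(k-1)f_m\big)\,d\mu .$$
Given the labels, $(Z,f^i,\bar f^i)$ has the law of $(X^m,f,f_{m+N_i})$. Therefore (7) yields
$$R_N\ge P(N_1\le n-m)\int\frac u{u+(k-1)f_m(x)}\,dQ .$$

Since $EN_1=N/k$ and $n-m+1\ge(n+1)/2$, the probability is at least $1/2$ by Markov's inequality. The integrand is at least $1/(16k)$ where $f_m(x)<16u$. By (8),
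$$Q\{f_m(x)\ge16u\}\le B_m/4\le R_n/2 .$$
Hence $R_N\ge(B_n-R_n/2)/(32k)$. Taking the supremum over priors gives $R_N\ge R_n/(64k)$. Since $k\le5(N+1)/(n+1)$, this proves (3).

**Proof of (4).** Fix $0<\tau\le1/2$, and put
$$J=\lceil\tau^{-3}\rceil,\qquad b=\tau^2/4,\qquad\eta_j=b^{J+1-j},\qquad m_j=\lfloor\eta_jn/4\rfloor\qquad(1\le j\le J).$$
Assume that $n<N\le(1+b^{J+1})n$. This forces $n\ge b^{-(J+1)}$.

Take any prior. Using independent randomization, draw $f'_j$ from the posterior given $X^{m_j}$. Given $X^{m_j}$, this draw is independent of $f$ and of all later observations. The constants $C_0,C_1,C_2$ below are absolute.

*Step 1: dilution.* The random density $g=(1-\eta_j)f+\eta_jf'_j$ belongs to the class. Generate $N$ observations from it by independent coin tosses. With probability $1-\eta_j$, take the next unused term of $X_{m_j+1},X_{m_j+2},\dots$. Otherwise sample from $f'_j$. Let $K$ be the number of observations of the first kind.

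Reveal $X^{m_j}$, $f'_j$ and the coins. The conditional mean of $g$ is then $(1-\eta_j)f_{m_j+K}+\eta_jf'_j$. Applying (7) with $c=\eta_jf'_j/(1-\eta_j)$ gives
$$R_N\ge P(m_j+K\le n)\,(1-\eta_j)^2\int\frac u{u+\eta_jf'_j(x)}\,dQ .$$
The variable $N-K$ is binomial with mean $\eta_jN\ge1/b$, and $N-n+m_j\le\eta_jN/2$. By Chebyshev's inequality, the probability above is at least $1-4b=1-\tau^2$. Consequently, for every $j$,
$$R_N\ge(1-2\tau)\,Q\{\eta_jf'_j(x)<\tau u\}.\tag{9}$$
It remains to find a $j$ for which the complementary event has small $Q$-measure.

*Step 2: very large values.* The triangle inequality gives
$$Eh^2(f,f'_j)\le4Eh^2(f,f_{m_j})\le4R_{m_j}.$$
By (3), $R_{m_j}\le2560R_n/\eta_j$. The second inequality in (8) now gives
$$\eta_jE\int f'_j\,\mathbf 1\{f\le f'_j/4\}\,d\mu\le C_0R_n.\tag{10}$$
The first inequality in (8), with $a=1/(\tau\eta_j)$, then gives
$$Q\{\eta_jf'_j(x)\ge u/\tau\}\le C_0\tau R_n.\tag{11}$$

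*Step 3: intermediate values.* For fixed $(x,u)$, define
$$I_j=\Big[\frac{\tau u}{\eta_j},\frac u{\tau\eta_j}\Big),\qquad p_j=P(f(x)\in I_j\mid X^{m_j}),\qquad V=\sum_{j=1}^Jp_j .$$
For $i>j$, we have $\sup I_i\le\frac14\inf I_j$. In particular, the intervals are disjoint. Since $m_j\le m_i$ for $i>j$, successive conditioning gives
$$
\begin{aligned}
E\Big[p_j\sum_{i>j}p_i\Big]
&=E\Big[p_j\,\mathbf 1\Big\{f(x)\in\bigcup_{i>j}I_i\Big\}\Big]\\
&=P\Big(f'_j(x)\in I_j,\ f(x)\in\bigcup_{i>j}I_i\Big)\\
&\le P\big(f(x)\le f'_j(x)/4,\ u\le\eta_jf'_j(x)/\tau\big).
\end{aligned}
$$
By (10), the integral of the last expression over $u$ and $x$ is at most $C_0R_n/\tau$. Also, because $0\le p_j\le1$,
$$(V-1)_+^2\le V^2-\sum_jp_j^2=2\sum_{j<i}p_jp_i .$$
Using $w\le1$, we obtain
$$\int(V-1)_+^2\,dQ\le2JC_0R_n/\tau .$$

The weight $w$ is a function of $X^n$, and $P(f'_j(x)\in I_j\mid X^n)=p_j$. Since $Q$ has mass at most $R_n$, the Cauchy–Schwarz inequality yields
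$$\sum_{j=1}^JQ\{f'_j(x)\in I_j\}=\int V\,dQ\le R_n\Big(1+\sqrt{2JC_0/\tau}\Big).$$
Therefore some $j$ satisfies
$$Q\{\tau u\le\eta_jf'_j(x)<u/\tau\}\le\big(\tau^3+\sqrt{2C_0}\,\tau\big)R_n.\tag{12}$$

For this $j$, (9), (11) and (12) give $R_N\ge(1-2\tau)(B_n-C_1\tau R_n)$. Taking the supremum over priors, we get $R_N\ge(1-C_2\tau)R_n$ with $C_2=C_1+2$.

Choose $\tau=\varepsilon/(2C_2)$. Then $R_n\le(1+\varepsilon)R_N$, and $b^{J+1}\ge e^{-C/\varepsilon^4}$ for an absolute $C$. This proves (4). ∎

### 6.3. Proof of Proposition 1

We replace the missing observations by draws from a pilot estimate. This is the idea of sample amplification by learning [Axelrod, Garg, Sharan and Valiant (2020); Axelrod, Garg, Han, Sharan and Valiant (2022)]. Here the error has to be small relative to $R_n$.

Note that $0<R_n\le\log A$. Put $\Sigma_n=\sum_{i\le n}R_i$ and $\gamma=1/C$, where $C\ge1$ is the regularity constant. Then $\Sigma_n\ge\{1+\gamma/(n+1)\}\Sigma_{n-1}$, and $(t+1)R_t\le\Sigma_n$ for $t\le n$. Hence, for some $c>0$,
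$$nR_n\ge cn^\gamma,\qquad(t+1)R_t\le C(n+1)R_n\quad(t\le n).\tag{13}$$
In particular, $\eta:=4m/n=O(n^{-\gamma}\log^2n)$.

Take $n$ large and fix a prior with support $\mathcal S$. None of the constants below depends on the prior.

The pilot uses the median device of Nemirovski and Yudin (1983). Put $l=\lfloor n/2\rfloor$, fix an odd integer $k\ge8/\gamma$, and form $k$ disjoint blocks of size $\lfloor l/k\rfloor$ from $X^l$. By (13), each block gives an estimate with maximal risk $O(R_n)$. Let $\tilde f\in\mathcal S$ minimize the median Hellinger distance to these $k$ estimates.

Put $r^2=n^{\gamma/2}R_n$. Given $f$, the estimates are independent, and each is farther than $r$ from $f$ with probability $O(n^{-\gamma/2})$. So with probability $1-O(n^{-2})$, a majority are within $r$ of $f$. On that event a majority are also within $r$ of $\tilde f$, so $h(f,\tilde f)\le2r$ and
$$\chi^2:=\int\frac{(\tilde f-f)^2}f\,d\mu\le(1+\sqrt A)^2h^2(f,\tilde f)=O(n^{\gamma/2}R_n).\tag{14}$$

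Construct $Y_{l+1},\dots,Y_n$ as follows. Each is the next unused observation with probability $1-\eta$, and a draw from $\tilde f$ otherwise. The expected number of artificial draws is at least $2m$. By Chernoff's bound, there are fewer than $m$ with probability at most $e^{-m/4}=O(n^{-2})$.

If there are at least $m$, apply the Bayes rule $f_n$ to $(X^l,Y_{l+1},\dots,Y_n)$. Otherwise output a fixed member of $\mathcal S$. This randomized estimator uses at most $n-m$ observations. Its loss, like that of any mixture of members of $\mathcal S$, is at most $\log A$.

Given $f$ and $X^l$, the $Y_i$ are i.i.d. from $g=(1-\eta)f+\eta\tilde f$. Their likelihood ratio $\Lambda$ against sampling from $f$ satisfies
$$\log\Lambda\le\sum_i\xi_i,\qquad\xi_i=\eta\Big(\frac{\tilde f(Y_i)}{f(Y_i)}-1\Big).$$
Under $g$, we have $E\xi_i=\eta^2\chi^2$, $E\xi_i^2\le A\eta^2\chi^2$ and $|\xi_i|\le A\eta$. On the event (14), $n\eta^2\chi^2=O(n^{-\gamma/2}\log^4n)$. Bernstein's inequality therefore shows that $\log\Lambda>n^{-\gamma/8}$ has probability $O(n^{-2})$.

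Changing measure on the complementary event, and bounding the loss by $\log A$ on the exceptional events, we find
$$B_{n-m}\le\exp(n^{-\gamma/8})B_n+O(n^{-2}).$$
Lemma 2 and (13) complete the proof. ∎

### 6.4. Proofs of the adaptation results

**Proof of Lemma 1.** The densities entering stage $s$ depend only on $X^{n_s}$, and that stage uses at least $2^s-1$ new observations. Apply (1) conditionally. Compare with $\hat f_{\delta_j,n_s}$ at stage $s$, and with $q_{t+1}$ at each stage $t<s$. Since $-\log(1-\alpha_t)\le2\alpha_t$,
$$R(f;n;\delta^*)\le R(f;n_s;\delta_j)+2^{-s}\log\frac1{\alpha_s\pi_j}+\sum_{t<s}2^{1-t}\alpha_t .$$
The last sum is at most $2^{s-2S}\le2^{-s}$.

Take the largest $s$ with $2^{s+1}\le m+2$. Then $s\le S$ and $n_s\ge n-m$. Moreover, $2^{-s}\le4/(m+2)$ and $2^{S-s}\le2(n+2)/(m+2)$. Since $1+3\log2<4$, (2) follows. ∎

**Proof of Theorem 1.** Under (C), put $m=\lceil(n/R_n)^{1/2}\rceil$. By Lemma 4, $a_n=nR_n\to\infty$, so $m=o(n)$. Theorem 2 gives $R_{n-m}/R_n\to1$. For large $n$, the last term of (2) is at most
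$$4R_na_n^{-1/2}\{\log(1/\pi_j)+\log a_n+4\}=o(R_n).$$

Under (B), take $m$ from Proposition 1. Again $m=o(n)$ and $R_{n-m}/R_n\to1$, and the last term of (2) is $O(R_n/\log n)$.

In both cases, for each $j$ with $\rho(\delta_j;\mathcal F)<\infty$,
$$\sup_{f\in\mathcal F}R(f;n;\delta^*)\le\{\rho(\delta_j;\mathcal F)+o(1)\}R_{n-m}+o(R_n).$$
Divide by $R_n$ and let $n\to\infty$. ∎

**Proof of Theorem 3.** For part 1, choose a sharp strategy for each class and apply Theorem 1.

In part 2, necessity is immediate. For sufficiency, let $\delta'$ be sharp on the finite-dimensional members. By part 1, some $\delta''$ is sharp on the others. By Lemma 4 and a diagonal argument, there are $\kappa_n\in(0,1/2]$, tending to zero, such that
$$\frac{\kappa_n\,nR_n(\mathcal F)}{\log(1/\kappa_n)}\to\infty$$
for every infinite-dimensional member $\mathcal F$.

Run both strategies on the first $n-\lfloor\kappa_nn\rfloor$ observations. Mix the two estimates on the remaining observations, with weights $1-\kappa_n^2$ and $\kappa_n^2$. By Theorem 2, the reduction in sample size costs a factor $1+o(1)$ on every class.

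The penalty in (1) relative to $\delta'$ is at most $2\kappa_n/n$, which is $o(R_n)$ on each finite-dimensional member by Lemma 4. The penalty relative to $\delta''$ is at most $2\log(1/\kappa_n)/(\kappa_nn)$, which is $o(R_n)$ on each of the others. ∎

**Proof of Theorem 4.** Choose $\delta_j$ with maximal risk on $\mathcal F_j$ at most $R_t(\mathcal F_j)+1/(t+1)$ at every sample size $t$, and let $\delta^*$ combine these strategies.

Given $\varepsilon$, let $\kappa=e^{-C/\varepsilon^4}$ be as in Theorem 2, and put $m=\lfloor\kappa n/2\rfloor$. Then $n\le(1+\kappa)(n-m)$ and $m+2\ge\kappa(n+2)/2$. By (2) and (4), the left side of (5) is at most
$$(1+\varepsilon)R_n(\mathcal F_j)+\frac2{n+1}+\frac8{\kappa(n+2)}\Big(\log\frac1{\pi_j}+2\log\frac2\kappa+4\Big).$$
Enlarging $C$ gives (5). ∎

**Proof of Proposition 2.** Fix $n$. For $i,l\ge1$, let $\mathcal G_{i,l}$ be the union of those members $\mathcal F$ of the $i$th chain for which $(n+1)R_n(\mathcal F)\le l$. This union is convex, and each of its finite subsets lies in one such member. If it is nonempty, Lemma 2 gives $R_n(\mathcal G_{i,l})\le l/(n+1)$.

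Apply Theorem 4 at sample size $n$ to the nonempty $\mathcal G_{i,l}$, with weights at least $2^{-i}/\{l(l+1)\}$. A member $\mathcal F$ of the $i$th chain is contained in $\mathcal G_{i,l}$ for $l=\lceil(n+1)R_n(\mathcal F)\rceil$. For every $\varepsilon\in(0,1]$, the maximal risk on $\mathcal F$ is therefore at most
$$\frac{(1+\varepsilon)l+e^{C/\varepsilon^4}\{1+i+2\log(l+1)\}}{n+1}.$$
By Lemma 4, $l\to\infty$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### 6.5. Proof of Theorem 5

First consider one block. Let $Z_0,\dots,Z_M$ be independent Bernoulli($p$) variables on $[0,1]$ with Lebesgue measure, where $p\le1/2$. Put
$$g_i=\frac{\mathbf 1\{Z_i=0\}}{1-p},\qquad0\le i\le M.$$
Under the uniform prior on these densities, the posterior after $n$ observations is uniform on the indices not yet excluded. These are the true index and $K$ others, where $K$ is binomial with parameters $M$ and $(1-p)^n$.

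The loss of the posterior mean is $0$ if $K=0$ and $p\log2$ if $K=1$. For any $K$, symmetry makes the loss equal to its posterior average. That average is at most $D(g_i\|1)=-\log(1-p)\le2p$. The Bayes estimator thus has a constant risk $\beta(n,M,p)$ satisfying
$$p\log2\,P(K=1)\le\beta(n,M,p)\le p\log2\,P(K=1)+2p\,P(K\ge2).\tag{15}$$

Fix $0<\lambda\le1$ and an integer $b\ge3$. For $k\ge1$, put
$$p_k=b^{-k},\qquad n_k=b^{2k},\qquad M_k=\lceil\lambda(1-p_k)^{-n_k}\rceil .$$
Take independent blocks. Block $k$ has parameter $p_k$, and its index set is a disjoint union $\{0\}\cup A_{k,1}\cup A_{k,2}$ with $|A_{k,j}|=M_k$. Denote its densities by $g_{k,i}$, and define
$$\mathcal F_j=\Big\{\prod_{k\ge1}g_{k,i_k}:\ i_k\in\{0\}\cup A_{k,j}\text{ for all }k\Big\},\qquad j=1,2 .$$
These products are densities bounded by $\prod_k(1-p_k)^{-1}\le2$.

The product of the blockwise Bayes estimators gives $R_n(\mathcal F_j)\le\sum_l\beta(n,M_l,p_l)$. Take $n=n_k$.

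- The blocks $l>k$ contribute at most $2p_k/(b-1)$.
- A block $l<k$ contributes at most $2p_lM_l(1-p_l)^{n_k}\le4p_l\exp(-b^k/2)$. The sum of these terms is $o(p_k)$.
- In block $k$, the variable $K$ converges in law to Poisson($\lambda$).

Hence (15) gives
$$R_{n_k}(\mathcal F_j)\le p_k\Big(\lambda\log2+\lambda^2+\frac2{b-1}+o(1)\Big).\tag{16}$$

For lower bounds, set $i_l=0$ for every $l\ne k$. A uniform choice of $i_k$ in $\{0\}\cup A_{k,j}$ gives
$$R_{n_k}(\mathcal F_j)\ge p_k\big(\lambda e^{-\lambda}\log2-o(1)\big).$$
Since $p_k=n_k^{-1/2}$ and $R_n$ is monotone, it follows that $R_n(\mathcal F_j)\asymp n^{-1/2}$.

A uniform choice of $i_k$ among all $2M_k+1$ indices is a prior on $\mathcal F_1\cup\mathcal F_2$. Under it, $K$ converges in law to Poisson($2\lambda$), so
$$R_{n_k}(\mathcal F_1\cup\mathcal F_2)\ge p_k\big(2\lambda e^{-2\lambda}\log2-o(1)\big).\tag{17}$$

By (16) and (17), every strategy satisfies
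$$\max_{j=1,2}\rho(\delta;\mathcal F_j)\ge\frac{2\lambda e^{-2\lambda}\log2}{\lambda\log2+\lambda^2+2/(b-1)}.$$
The right side exceeds any given $c<2$ if $\lambda$ is chosen small and then $b$ large. ∎
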